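# THE REGRESSION LOSS SETS THE EXPONENT: LIMITS OF OPTIMISTIC VALUE-TARGETED LEARNING UNDER ENTROPIC RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study model-based reinforcement learning with the entropic risk measure and function approximation, where the model is fitted by regression on exponentiated values. We show that, for optimistic learners, the regression loss determines the exponential factor in the worst-case regret. For Bregman losses with continuous positive curvature, we prove a regret bound governed by a condition number of the loss. For losses satisfying a doubling condition, we prove lower bounds that allow arbitrary nonnegative bonuses within the range permitted by the model class. For curvature $z^{-\alpha}$, risk parameter $0<|\beta|\le1$, horizon $H\ge3$ and sufficiently many episodes, the bounds match up to logarithmic factors, and the exponential factor is $e^{(1+|\alpha-1|)|\beta|H/2}$. Least squares therefore costs $e^{|\beta|H}$, and so does the Itakura–Saito loss. The Poisson loss, midway between them, costs $e^{|\beta|H/2}$.

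## 1 INTRODUCTION

Risk-sensitive reinforcement learning (RL) addresses decisions in which rare outcomes matter. A standard objective is the entropic risk $\frac1\beta\log\mathbb Ee^{\beta R}$ of the return $R$, which is risk-seeking for $\beta>0$ and risk-averse for $\beta<0$.

The paper *Entropic Risk-Sensitive Reinforcement Learning: A Meta Regret Framework with Function Approximation*, cited below as [MRF], gives two algorithms for this objective, RSVI.L and RSVI.G. Both fit exponentiated values by least squares and act optimistically. Over $K$ episodes, the leading term of the bound for RSVI.G is
$$\frac{e^{|\beta|H}-1}{|\beta|}\,e^{|\beta|H^2}\,H\sqrt{d_E\zeta K},$$
where $d_E$ is an eluder dimension and $\zeta$ is a log-covering number. We ask how far this can be improved by a sharper analysis, a better bonus, or a different loss.

The loss is irrelevant when each mean is fitted separately, since every Bregman loss returns the sample average. Under function approximation, it decides how errors at different states are traded against each other. Exponentiated values span a range of $e^{|\beta|H}$, so a poor trade is exponentially costly.

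Write $\bar H=\min\{H,1/|\beta|\}$. For $0<|\beta|\le1$, $H\ge3$, large $K$, and the range of class sizes in Corollary 1, the best worst-case regret of an optimistic learner is as follows, up to logarithmic factors.

| Loss | $\ell(y,z)$ | Coefficient of $\sqrt{d_E\zeta K}$ |
|---|---|---|
| Squared | $(y-z)^2/2$ | $e^{\lvert\beta\rvert H}\,\bar H^2$ |
| Poisson | $y\log(y/z)-y+z$ | $e^{\lvert\beta\rvert H/2}\,H\bar H$ |
| Itakura–Saito | $y/z-\log(y/z)-1$ | $e^{\lvert\beta\rvert H}\,\bar H^2$ |

**Our contributions.**

- We prove a meta regret bound and deduce a guarantee for every loss with continuous positive curvature (Theorems 1 and 2).
- For doubling losses and large $K$, we construct a single MDP on which every optimistic learner has large regret, even if an oracle chooses its bonuses (Theorem 3). This gives the table.
- For large $K$, we obtain the same exponent for arbitrary exploration rules that see outcomes only through the fitted model (Theorem 4). We also show that RSVI.L pays $e^{|\beta|(H-1)}$ under any regularization whose bias is covered by its bonus (Theorem 5).

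These lower bounds concern the families of learners defined in Section 4. They are not minimax bounds over all algorithms.

**Notations.** We write $b=|\beta|$ and $[n]=\{1,\dots,n\}$. The vector $e_j$ is a standard basis vector and $1_I$ is the indicator vector of $I$. The relations $\lesssim,\gtrsim,\asymp$ hide constants that depend only on their subscripts.

## 2 RELATED WORK

Fei et al. (2020) gave the first regret bounds for tabular entropic-risk RL, and Fei, Yang, Chen & Wang (2021) removed the factor $e^{bH^2}$ there. Exponential lower bounds appear in Fei et al. (2020), Liang & Luo (2022) and Xu et al. (2023). Essakine & Vernade (2026) show that the sample complexity of tabular policy identification scales as $e^{bH}$, which corresponds to $e^{bH/2}$ in regret.

Under function approximation, [MRF] and Fei, Yang & Wang (2021) adapt the value-targeted regression of Ayoub et al. (2020). The best bound we know in this setting is $\tilde O\big(\frac{e^{bH}-1}{b}H\sqrt{d_E\zeta K}\big)$, due to Chen et al. (2024). With the Poisson loss, Theorem 2 halves its exponent.

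The closest earlier idea is due to Foster & Krishnamurthy (2021). They show that a rare noisy context can corrupt a least-squares fit at a quiet one, and that the log loss avoids this. We borrow that mechanism. Ayoub et al. (2024) and Wang et al. (2024) develop the benefits of the log loss in risk-neutral RL, and our use of square-root errors follows this line of work. Zhou et al. (2021) handle unequal noise by variance weighting. Our contribution is a two-sided analysis of a whole family of losses, with adaptively collected data and arbitrary bonuses.

Murray et al. (2022) and Udovichenko et al. (2025) propose the Itakura–Saito loss for entropic-risk RL. The latter argue that it is preferable to least squares because it depends only on the temporal-difference error. We show that this invariance has a worst-case statistical price for model-based learners. Our results do not address numerical stability.

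## 3 PROBLEM FORMULATION

### 3.1 EPISODIC MDP AND REGRET

The MDP has horizon $H$, known rewards $r_h(s,a)\in[0,1]$ and unknown kernels $P_h$. Fix $\beta\ne0$. For a kernel $P$, define
$$T_h^PV(s,a)=r_h(s,a)+\tfrac1\beta\log\mathbb E_{s'\sim P(\cdot|s,a)}e^{\beta V(s')}.$$
A policy has values $Q_h^\pi=T_h^{P_h}V_{h+1}^\pi$ and $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$, with $V_{H+1}^\pi=0$. Optimal values are $Q^*$ and $V^*$. The environment chooses the initial states $s_1^k$, and
$$\mathrm{Regret}(K)=\sum_{k\in[K]}\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$

### 3.2 FUNCTION APPROXIMATION

We use the two settings of [MRF], assuming measurability and attainment of extrema.

**Assumption 1** *There is a known $\psi$ with $P_h(s'|s,a)=\psi(s,a,s')^\top\theta_h$, where $\theta_h\in\mathbb R^d$ and $\|\theta_h\|_2\le\sqrt d$. Moreover, $\|\int\psi(s,a,s')F(s')ds'\|_2\le\sqrt d$ for all $F:\mathcal S\to[0,1]$.*

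**Assumption 2** *A known set $\mathcal P$ of kernels contains every $P_h$.*

### 3.3 TARGETS AND LOSSES

Set
$$B_h=e^{b(H-h)},\qquad D_h=B_h-1,\qquad \mu_h=\frac{1-B_h^{-1}}{b},\qquad \nu_h=\frac{D_h^2}{B_h}=b^2\mu_h^2B_h.$$
Note that $\mu_h\asymp\min\{H-h,1/b\}$ and $\mu_h\le1/b$.

Let $Y_h(v)=e^{bv}$ if $\beta>0$ and $Y_h(v)=e^{b(H-h-v)}$ if $\beta<0$. This multiple of $e^{\beta v}$ maps $[0,H-h]$ onto $[1,B_h]$. The prediction of $P$ at step $h$ is
$$z_P(s,a,V)=\mathbb E_{s'\sim P(\cdot|s,a)}Y_h(V(s')),$$
so that $T_h^PV=r_h+Y_h^{-1}(z_P)$.

Under mild regularity, the losses that are consistent for a mean are the Bregman losses (Banerjee et al., 2005). We consider
$$\ell(y,z)=\int_y^z(x-y)\,w(x)\,dx,$$
where the curvature $w:[1,\infty)\to(0,\infty)$ is continuous. Define
$$\omega(x)=xw(x),\qquad\bar\omega_h=\max_{[1,B_h]}\omega,\qquad\kappa_h=\bar\omega_h\Big/\min_{[1,B_h]}\omega.$$
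We call $\kappa_h$ the *condition number* of the loss. The loss is *$L$-doubling* if $w(x')\le Lw(x)$ whenever $x/2\le x'\le2x$.

The *power loss* $w(x)=x^{-\alpha}$ is $2^{|\alpha|}$-doubling and has $\kappa_h=B_h^{|\alpha-1|}$. The rows of the table are $\alpha=0,1,2$.

If a loss depends only on the difference between the target value and the predicted value, then $\ell(cy,cz)=\ell(y,z)$. Differentiating in $z$ gives $c^2w(cz)=w(z)$. So, up to scale, Itakura–Saito is the only such loss.

## 4 ALGORITHMS

The meta algorithm of [MRF] proceeds as follows in episode $k$. Starting from $V_{H+1}^k=0$, it computes $Q_h^k$ and $V_h^k=\max_aQ_h^k(\cdot,a)$ backward in $h$. It then runs the greedy policy $\pi^k$. We call an instance *admissible* if
$$\min_{P\in\mathcal P}T_h^PV_{h+1}^k\le Q_h^k\le\max_{P\in\mathcal P}T_h^PV_{h+1}^k.$$
With $X_h^\tau=(s_h^\tau,a_h^\tau,V_{h+1}^\tau)$, a *fit* $\hat P_h^k$ is a minimizer over $\mathcal P$ of
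$$\mathcal L_h^k(P)=\sum_{\tau<k}\ell\big(Y_h(V_{h+1}^\tau(s_{h+1}^\tau)),\,z_P(X_h^\tau)\big).$$

**Definition 1** *An admissible learner is* $\ell$-optimistic *if, for all $k$ and $h$, some fit satisfies $Q_h^k\ge T_h^{\hat P_h^k}V_{h+1}^k$.*

This covers maximization over any confidence set in $\mathcal P$ that contains a fit, however that set is chosen.

Let $\mathcal S_h$ be the set of states that can occur at step $h$ under kernels from $\mathcal P$.

**Definition 2** *An admissible learner is* $\ell$-fit-based *if it breaks ties by fixed orders and computes $Q_h^k$ on $\mathcal S_h$ from only the following: internal randomness, $(\hat P_h^\tau)_{\tau\le k}$, $(s_h^\tau,a_h^\tau)_{\tau<k}$, and the restrictions of $(V_{h+1}^\tau)_{\tau\le k}$ to $\mathcal S_{h+1}$.*

Such a learner may be pessimistic or randomized. For the squared loss and fixed tie-breaking, RSVI.G belongs to both families. For any loss, so does the following variant.

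---
**Algorithm 1** RSVI.B

Run the meta algorithm with $Q_H^k=r_H$. For $h<H$:

1. Compute a fit $\hat P_h^k$.
2. Let $\mathcal P_h^k=\{P\in\mathcal P:\Gamma_h^k(P,\hat P_h^k)\le\gamma_h^2\}$, where $\Gamma_h^k(P,P')=\sum_{\tau<k}\big(\sqrt{z_P(X_h^\tau)}-\sqrt{z_{P'}(X_h^\tau)}\big)^2$.
3. Set $Q_h^k=\max_{P\in\mathcal P_h^k}T_h^PV_{h+1}^k$.
---

RSVI.L need not be admissible, so we treat it separately. It uses the features $\phi=\int\psi(\cdot,\cdot,s')(e^{\beta V_{h+1}^k(s')}-1)ds'$ and the targets $e^{\beta V_{h+1}^k(s_{h+1}^k)}-1$. Let $\hat\theta$ be the ridge estimate from past episodes, with Gram matrix $\Sigma=\lambda I+\sum\phi\phi^\top$. Then $Q_h^k=r_h+\frac1\beta\log q$, where $q$ is
$$1+\phi^\top\hat\theta+\mathrm{sign}(\beta)\,\gamma\|\phi\|_{\Sigma^{-1}},$$
truncated at $e^{\beta(H-h)}$, from above if $\beta>0$ and from below if $\beta<0$. We read $\log q=-\infty$ if $q\le0$.

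## 5 MAIN RESULTS

### 5.1 META REGRET BOUND

**Condition 1** *For all $k$ and $h$, we have $T_h^{P_h}V_{h+1}^k\le Q_h^k\le r_h+H-h$.*

We measure optimism on the square-root scale. For $h<H$, put
$$m_h^k(s,a)=\nu_h^{-1/2}\Big|\sqrt{Y_h\big((Q_h^k-r_h)(s,a)\big)}-\sqrt{z_{P_h}(s,a,V_{h+1}^k)}\Big|,\qquad M_h=\sum_{k}m_h^k(s_h^k,a_h^k)^2.$$
Under Condition 1 we have $m_h^k\le1$, because $(\sqrt{B_h}-1)^2\le\nu_h$. Otherwise we truncate $m_h^k$ at 1.

**Theorem 1** *For $\delta\in(0,1]$, with probability at least $1-\delta$, Condition 1 implies*
$$\mathrm{Regret}(K)\le3e^{b(H-1)/2}\sum_{h<H}\mu_h\sqrt{K\big(M_h+\log(H/\delta)\big)}.$$

See Appendix B for the proof. On this scale an error grows by at most $e^{b/2}$ per step, compared with $e^{bH}$ in the analysis of [MRF].

### 5.2 REGRET BOUND FOR A GENERAL LOSS

Let $\varepsilon=e^{-bH}/K$. Let $d_E$ be the $\varepsilon$-eluder dimension of Appendix A, and let $\mathcal N$ be the size of an $\varepsilon$-net of $\mathcal P$ in the metric $\sup_{s,a}\|(P-P')(\cdot|s,a)\|_1$. Define
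$$\zeta=1+\log(2H\mathcal N/\delta),\qquad\Lambda_h=e^{b(H-1)/2}\mu_h\sqrt{\kappa_h},\qquad\overline\Lambda=\sum_{h<H}\Lambda_h.$$

**Theorem 2** *Under Assumption 2, with probability at least $1-\delta$, Algorithm 1 with $\gamma_h^2=9\nu_h\kappa_h\zeta$ satisfies*
$$\mathrm{Regret}(K)\lesssim\overline\Lambda\sqrt{d_E\,\zeta K\,(1+bH)\log(2K)}.$$

See Appendix C for the proof. Our scale $\varepsilon$ is finer than the scale $1/K$ of [MRF]. For the linear class of Assumption 1, the standard bounds $d_E,\log\mathcal N\lesssim d\log(2d/\varepsilon)$ apply. In the range of $K$ considered below we have $bH\lesssim\log K$, so both the finer scale and the factor $1+bH$ cost only logarithms.

### 5.3 LOWER BOUNDS FOR GENERAL FUNCTION APPROXIMATION

For $H\ge3$, define
$$\underline\Lambda=\max_u\sum_{h=2}^{H-1}\mu_h\sqrt{\frac{u_1B_h}{u_h}\cdot\frac{\bar\omega_h}{\omega(u_h)}},\tag{1}$$
where the maximum is over sequences with $u_H=1$ and $1\le u_h/u_{h+1}\le e^b$.

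**Theorem 3** *Let $\ell$ be $L$-doubling, let $\beta\ne0$ and $H\ge3$, let $J,N\ge1$ be integers, and suppose*
$$K\ge1600\,H^2JN\kappa_2e^{b(H-1)}.\tag{2}$$
*There are an MDP with a fixed initial state and a class $\mathcal P$ satisfying Assumption 2, with $|\mathcal P|\le J2^N$ and $d_E\le J+N$, on which every $\ell$-optimistic learner has*
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim_L\underline\Lambda\sqrt{JNK}.$$
*The kernels in $\mathcal P$ satisfy Assumption 1 with a common $\psi$ and $d=J+N+1$. For $J=N=1$, the regret bound also holds when $\mathcal P$ is replaced by its convex hull.*

See Appendices D and E for the proof. The construction places noise at the level where $\omega$ is largest and decisions at the levels $u_h$. A wrong model gains more by overfitting the noise than it loses by misjudging the decisions. The last sentence of the theorem shows that mixtures of two base models already force the exponent.

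**Corollary 1** *Let $H\ge3$ and $0<b\le1$.*

*(a) For the power loss with parameter $\alpha$,*
$$\underline\Lambda\asymp_\alpha\overline\Lambda\asymp_\alpha\begin{cases}e^{(1+|\alpha-1|)bH/2}\,\bar H^2,&\alpha\ne1,\\ e^{bH/2}\,H\bar H,&\alpha=1.\end{cases}$$
*Suppose also that (2) holds and $N\le J\le2^N$. Over classes with $d_E\le2J$ and $\log|\mathcal P|\le2N$, the best worst-case expected regret of $\ell$-optimistic learners is then $\overline\Lambda\sqrt{JNK}$, up to powers of $\log K$ and constants depending on $\alpha$.*

*(b) Every $L$-doubling loss has $\underline\Lambda\ge\Lambda_2\gtrsim_L\overline\Lambda/H$ and $\underline\Lambda\gtrsim e^{bH/2}H\bar H$.*

See Appendix F for the proof. For a general doubling loss our bounds may differ by a factor $H$, but no such loss beats the Poisson loss by more than logarithms.

As $\beta\to0$ with $J=N$, the lower bound becomes $dH^2\sqrt K$. This is the risk-neutral rate of [MRF], so no doubling loss and no confidence set containing the fit can improve that rate. In contrast, variance weighting attains $\tilde O(dH^{3/2}\sqrt K)$ at $\beta=0$ for large $d$ and $K$ (Zhou et al., 2021).

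The exponent persists for fit-based learners that give up optimism.

**Theorem 4** *Assume the hypotheses of Theorem 3 and $J\ge2$. There are a class with the same size, eluder and linearity properties, and a fixed sequence of initial states, such that every $\ell$-fit-based learner has $\mathbb E\,\mathrm{Regret}(K)\gtrsim_L\Lambda_2\sqrt{JNK}$ for some true kernel in the class.*

See Appendix G for the proof.

### 5.4 LOWER BOUND FOR LINEAR FUNCTION APPROXIMATION

**Theorem 5** *Let $\beta\ne0$, $H\ge2$ and $K\ge CH^2e^{2b(H-1)}$, for a sufficiently large universal $C$. There are an MDP satisfying Assumption 1 with $d=2$ and a fixed sequence of initial states on which RSVI.L has*
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim\frac{e^{b(H-1)}-1}{b}\sqrt K$$
*for all $\lambda>0$ and $\gamma\ge\sqrt{\lambda d}$, even if these depend on the step and the history.*

See Appendix H for the proof. The quantity $\sqrt{\lambda d}$ is the allowance for ridge bias in the analysis of [MRF], whose parameters meet the requirement.

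## A ELUDER DIMENSION

Consider the functions $g_P(s,a,F)=\mathbb E_{s'\sim P(\cdot|s,a)}F(s')$, where $P\in\mathcal P$ and $F:\mathcal S\to[0,1]$. They form the class $\mathcal Z$ of [MRF], divided by its range.

A point $x$ is *$\varepsilon'$-independent* of $x_1,\dots,x_n$ if two such functions satisfy $\sum_i(g-g')(x_i)^2\le\varepsilon'^2$ and $|(g-g')(x)|>\varepsilon'$. The $\varepsilon$-eluder dimension is the greatest length of a sequence in which, for some $\varepsilon'\ge\varepsilon$, each point is $\varepsilon'$-independent of those before it (Russo & Van Roy, 2014). We let $d_E$ be the maximum of this number and 1.

## B PROOF OF THEOREM 1

Backups are monotone, so Condition 1 gives $V_1^k\ge V_1^*$. Fix $k$ and write $\pi=\pi^k$. Put $z_h=Y_h(Q_h^k-r_h)$ and $z_h^\pi=Y_h(Q_h^\pi-r_h)$, which both lie in $[1,B_h]$.

Let $\|\cdot\|$ be the $L_2$ norm over the trajectory of episode $k$, given the past, $\pi$ and $s_1^k$. Set $\delta_h=\|\sqrt{z_h}-\sqrt{z_h^\pi}\|$, so that $\delta_H=0$.

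For $r\in[0,1]$, the ratio $Y_h(r+v)/Y_{h+1}(v)$ is at most $e^b$ and does not depend on $v$. Also, nonnegative random variables satisfy
$$\big|\sqrt{\mathbb EA}-\sqrt{\mathbb EA'}\big|^2\le\mathbb E\big(\sqrt A-\sqrt{A'}\big)^2.$$
Applying this conditionally on $(s_h,a_h)$ gives
$$\delta_h\le\sqrt{\nu_h}\,\|m_h^k\|+e^{b/2}\delta_{h+1}.$$
The logarithm is 1-Lipschitz on $[1,\infty)$. Hence
$$(V_1^k-V_1^\pi)(s_1^k)\le\frac2b\delta_1\le\frac2b\sum_{h<H}e^{b(h-1)/2}\sqrt{\nu_h}\,\|m_h^k\|=2e^{b(H-1)/2}\sum_{h<H}\mu_h\|m_h^k\|.$$

Any random $A\in[0,1]$ satisfies $\mathbb Ee^{-A}\le e^{-\mathbb EA/2}$. The resulting supermartingale and a union bound give, with probability at least $1-\delta$,
$$\sum_k\|m_h^k\|^2\le2M_h+2\log(H/\delta)\quad\text{for all }h<H.$$
Summing over $k$ with the Cauchy–Schwarz inequality proves the theorem. $\square$

## C PROOF OF THEOREM 2

We work on the event of Lemma 2 below. There $P_h\in\mathcal P_h^k$, so Condition 1 holds. Since $\sqrt{\Gamma_h^k}$ is a pseudometric, every $P\in\mathcal P_h^k$ has $\Gamma_h^k(P,P_h)\le36\nu_h\kappa_h\zeta$.

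Apply Lemma 3 to the kernels attaining $Q_h^k(s_h^k,a_h^k)$. This gives $M_h\lesssim\kappa_h\zeta d_E(1+bH)\log(2K)$. Theorem 1 with $\delta/2$ now yields the result. $\square$

### C.1 AUXILIARY LEMMAS

We fix $h<H$ and drop it from the notation where possible. Let $\eta=1/(3\nu\bar\omega)$, so that
$$\frac1{3\nu\kappa x}\le\eta w(x)\le\frac1{3\nu x}\quad\text{on }[1,B].\tag{3}$$

**Lemma 1** *If $y\in[1,B]$ is random with mean $\bar y$, and $z\in[1,B]$, then*
$$\log\mathbb Ee^{\eta[\ell(y,\bar y)-\ell(y,z)]}\le-\frac{(\sqrt z-\sqrt{\bar y})^2}{6\nu\kappa}.$$

*Proof.* Let $s(z)=\eta\int_{\bar y}^zw$. The exponent equals $(y-\bar y)s(z)-\int_{\bar y}^z(x-\bar y)\eta w(x)dx$.

Put $R=B/D\ge1$. Convexity of the exponential and the inequality $(\bar y-1)/D\le\bar y/B$ give
$$\log\mathbb Ee^{(y-\bar y)s(z)}\le\frac{\bar y}B\big(e^{Ds(z)}-1-Ds(z)\big)=\int_{\bar y}^zF(x)\eta w(x)dx,$$
where $F(x)=\frac{\bar y}R(e^{Ds(x)}-1)$. By (3), $|Ds(x)|\le\frac R3|\log(x/\bar y)|$.

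**Case $x\ge\bar y$.** We have $B^{R/3-1}\le B^{1/(3D)}\le e^{1/3}<3/2$. The mean value theorem therefore gives
$$F(x)\le\tfrac{\bar y}R\big((x/\bar y)^{R/3}-1\big)\le(x-\bar y)/2.$$

**Case $x\le\bar y$.** Bernoulli's inequality gives
$$-F(x)\le\tfrac{\bar y}R\big(1-(x/\bar y)^{R/3}\big)\le\bar y\big(1-(x/\bar y)^{1/3}\big)\le\bar y-\sqrt{x\bar y}.$$

In both cases, $x-\bar y-F(x)$ has the sign of $x-\bar y$ and magnitude at least $|x-\sqrt{x\bar y}|/2$. By (3), the left side of the claim is at most
$$-\frac1{6\nu\kappa}\int_{\bar y}^z\big(1-\sqrt{\bar y/x}\big)dx=-\frac{(\sqrt z-\sqrt{\bar y})^2}{6\nu\kappa}.\qquad\square$$

**Lemma 2** *With probability at least $1-\delta/2$, we have $\Gamma_h^k(\hat P_h^k,P_h)\le9\nu_h\kappa_h\zeta$ for all $k$ and all $h<H$.*

*Proof.* Lemma 1, Ville's inequality and a union bound show that, with this probability,
$$\frac{\Gamma^k(P',P_h)}{6\nu\kappa}\le\eta\big[\mathcal L^k(P')-\mathcal L^k(P_h)\big]+\zeta-1$$
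for all $k$, all $h<H$ and all $P'$ in the net.

Take $P'$ nearest to $\hat P^k$. Their predictions differ by at most $D\varepsilon$, and $\eta|\partial_z\ell|\le D/(3\nu)$. Since $\mathcal L^k(\hat P^k)\le\mathcal L^k(P_h)$, the first term on the right is at most $KB\varepsilon/3\le1$. Thus $\Gamma^k(P',P_h)\le6\nu\kappa\zeta$.

Also, $\Gamma^k(\hat P^k,P')\le KD^2\varepsilon^2/4\le\nu/4$. The claim follows because $\sqrt6+\frac12<3$. $\square$

**Lemma 3** *Let $A\ge1$, and let $P^k\in\mathcal P$ satisfy $\Gamma^k(P^k,P_h)\le A\nu$ for each $k$. Put $e_{k\tau}=|\sqrt{z_{P^k}(X^\tau)}-\sqrt{z_{P_h}(X^\tau)}|$. Then*
$$\sum_ke_{kk}^2/\nu\lesssim Ad_E(1+bH)\log(2K).$$

*Proof.* We apply the list argument of Russo & Van Roy at each dyadic level of the true mean. Fix $\theta\in[\sqrt{\nu/K},\sqrt\nu]$ and a power of two $v\in[1,B]$. Put $\varsigma=\theta\max\{\theta,\sqrt v\}$ and
$$\mathcal K=\{k:e_{kk}>\theta,\ v\le z_{P_h}(X^k)<2v\}.$$
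For $k\in\mathcal K$ we have $|z_{P^k}-z_{P_h}|(X^k)>\varsigma$.

Insert the elements of $\mathcal K$, in order, into $\lceil16A\nu/\theta^2\rceil$ lists. When $k$ arrives, some list satisfies $\sum_{\tau\in\text{list}}e_{k\tau}^2\le\theta^2/16$, and we append $k$ to it. The earlier elements of that list satisfy
$$\sum_{\tau}(z_{P^k}-z_{P_h})(X^\tau)^2\le\frac{\theta^2}{16}\Big(\frac\theta4+2\sqrt{2v}\Big)^2\le\varsigma^2.$$
After the substitution $F=(Y_h(V)-1)/D$, each list is thus an independent sequence at scale $\varsigma/D\ge(BK)^{-1/2}\ge\varepsilon$. So each list has length at most $d_E$.

Summing over $v$ gives $\#\{k:e_{kk}^2/\nu>t\}\lesssim Ad_E(1+bH)/t$ for $t\in[1/K,1]$. Integrate over $t$, using the bound $K$ when $t<1/K$. $\square$

## D PRELIMINARIES TO THE LOWER BOUNDS

### D.1 THE CONSTRUCTION

Fix a sequence $u$ allowed in (1). Choose $\rho_2,\dots,\rho_H\in[0,1]$ with $u_h=Y_h(\sum_{i>h}\rho_i)$.

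Replace each $\rho_i$ by $\min\{\rho_i,1-\mu_{i-1}+\mu_i\}$, and update $u$ accordingly. The total change is at most $\mu_1\le1/b$. Hence each $u_h$ changes by a factor at most $e$, and each term of (1) by a factor depending only on $L$. We now have
$$g_h:=\sum_{i>h}(1-\rho_i)\ge\mu_h.$$

Set the constants
$$c_1=\frac1{3072},\qquad c_2=\frac{c_1}{384L^2},\qquad c_0^2=\frac{c_2}{4096L},\qquad\chi_0=\frac1{8L^4}.$$
For $2\le h<H$, let $v_h$ maximize $\omega$ on $[1,B_h]$, and define
$$\epsilon_h=c_0\mu_h\sqrt{\frac{JN}K\cdot\frac{u_1B_h}{u_h}\cdot\frac{\bar\omega_h}{\omega(u_h)}},\qquad\Delta_h=\frac{\chi_0\epsilon_h}4,\qquad p_h=\frac{b\epsilon_h}{|e^{\beta g_h}-1|},$$
$$q_h=\frac{v_h}{4B_h},\qquad\vartheta_h=c_1\sqrt{\frac{NHB_h}K},\qquad\Xi_h=c_2N\nu_h\bar\omega_h.$$
By (2), $\epsilon_h\le\mu_h/(40H)$ and $\vartheta_h\le1$. Also $p_h\le2\epsilon_h/\mu_h<1$.

The actions are $0,1,\dots,J$. For $t\in[0,1]^J$ and $f\in[0,1]^N$, the kernel $P_{t,f}$ is defined as follows.

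- **Absorbing states.** The state $\mathsf{good}$ has reward 1 and $\mathsf{bad}$ has reward 0. Let $\top$ be $\mathsf{good}$ if $\beta>0$ and $\mathsf{bad}$ otherwise, and let $\bot$ be the other state. The step-$h$ targets of $\top$ and $\bot$ are $B_h$ and $1$.
- **Corridor.** For $2\le h<H$, the state $x_h$ has reward $(1-\Delta_h)\rho_h+\Delta_h\mathbf 1\{a=0\}$. Action $j\ge1$ jumps to $\mathsf{good}$ with probability $t_jp_h$. In every other case the next state is $x_{h+1}$. The state $x_H$ is absorbing, with reward $\rho_H$.
- **Noise states.** For $2\le h<H$ and $i\in[N]$, the state $o_{h,i}$ moves to $\top$ with probability $q_h(1+\vartheta_hf_i)$, and to $\bot$ otherwise.
- **Initial state.** It moves to $x_2$ with probability $1/(2u_1)$. With probability $1/(2HNv_h)$ it enters a deterministic chain that reaches $o_{h,i}$ at step $h$. Otherwise it moves to $\bot$.

The initial state, the chains and the noise states have the same reward as $\bot$.

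The kernel is linear in $(1,t,f)\in[0,1]^d$, and each row depends on at most one coordinate of $(t,f)$. Each feature integral thus has at most two nonzero entries, both in $[-1,1]$. This verifies Assumption 1.

Any class with binary $(t,f)$ has $d_E\le J+N$. Indeed, at a given point, two functions differ either by zero or by a fixed gap, according to whether they agree in the relevant coordinate. In an $\varepsilon'$-independent sequence every gap exceeds $\varepsilon'$, so no coordinate can occur twice.

### D.2 AUXILIARY LEMMAS

An admissible learner has exact values at absorbing states, because all kernels agree there. Fix $2\le h<H$ and an episode $k$. Let $Y=Y_h(V_{h+1}^k(x_{h+1}))$, and let $z(\chi)$ be the prediction at $(x_h,j)$ when $t_j=\chi$.

**Lemma 4** *For an admissible learner, raising $t_j$ from 0 to $\chi$ increases the backup at $(x_h,j)$ by an amount in $[\chi\epsilon_h/4,\,4\chi\epsilon_h]$. Moreover, with $\max w$ taken between $Y$ and $z(1)$,*
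$$(z(1)-Y)^2\max w\le\frac{Ju_1}{256K}\,\Xi_h.\tag{4}$$

*Proof.* Put $g=H-h-V_{h+1}^k(x_{h+1})$. We prove the lemma together with the bound $|g-g_h|\le\mu_h/8$, by backward induction. At $h=H-1$ we have $g=g_h$.

Suppose the bound holds at $h$. Between $g$ and $g_h$, the derivative of $x\mapsto\log|e^{\beta x}-1|$ is positive and at most $b+1/x\le3/\mu_h$. Since $z(\chi)/Y-1=\chi p_h(e^{\beta g}-1)$, we obtain
$$\tfrac12\chi b\epsilon_h\le|z(\chi)/Y-1|\le2\chi b\epsilon_h\le\tfrac1{20}.$$
The increase in the backup is $\frac1\beta\log(z(\chi)/Y)$, which gives the first claim.

Both $Y$ and $z(1)$ are within a factor 2 of $u_h$. So the left side of (4) is at most $16Lb^2\epsilon_h^2u_h\omega(u_h)$, which equals the right side.

Finally, admissibility gives $|V_h^k(x_h)-\rho_h-V_{h+1}^k(x_{h+1})|\le5\epsilon_h$. Since $5\sum_{i\ge h}\epsilon_i\le\mu_{h-1}/8$, the bound holds at $h-1$. $\square$

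**Lemma 5** *Suppose the true kernel has $f=0$, and a fixed number $n\in[K/3,K]$ of episodes have been run. Let $G(\chi,I)$ be the decrease in the step-$h$ loss on noise states when $f=0$ is replaced by $f=\chi1_I$. With probability at least $3/256$, there are a nonempty $I\subseteq[N]$ and a number $G\ge\Xi_h$ such that*
$$G(1,I)\ge G,\qquad G(\chi,I')\le G/4\quad\text{for all }\chi\le\chi_0\text{ and }I'\subseteq[N].$$

*Proof.* We drop the index $h$. Let $n_i$ count the visits to $o_{h,i}$. Let $\xi_i$ be the number of moves from that state to $\top$, minus $qn_i$. Put
$$\bar z=1+Dq,\qquad\bar d=Dq\vartheta,\qquad W(\chi)=\int_{\bar z}^{\bar z+\chi\bar d}w.$$
The definition of $\ell$ gives
$$G(\chi,I)=\sum_{i\in I}\Big[D\xi_iW(\chi)-n_i\int_{\bar z}^{\bar z+\chi\bar d}(x-\bar z)w(x)dx\Big].\tag{5}$$

Each $\xi_i$ is a sum of $n$ independent centered variables bounded by 1. Its variance is
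$$\sigma^2=\frac{n(1-q)}{8HNB}\ge\frac K{32HNB}\ge1.$$
Hence $\mathbb E\xi_i^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|\xi_i|\ge\sigma/2$, and therefore $\mathbb E\xi_i^+\ge\sigma/4$.

Let $S=\sum_i\xi_i^+$. Then $\mathbb ES\ge N\sigma/4$ and $\mathbb ES^2\le N^2\sigma^2$. By the Paley–Zygmund inequality, with probability at least $1/64$,
$$S\ge N\sigma/8\ge\tfrac1{48}\sqrt{NK/(HB)}.$$
By Markov's inequality, $\sum_in_i\le128K/(Hv)$ except with probability $1/256$. On both events, $\bar d\sum_in_i\le DS/2$.

Take $I=\{i:\xi_i>0\}$ and $G=DSW(1)/2$. Then (5) gives $G(1,I)\ge G$.

The interval $[\bar z,\bar z+\bar d]$ lies in $[v/4,2v]$, so $w$ is within a factor $L^2$ of $w(v)$ there. Consequently $G\ge DS\bar d\,w(v)/(2L^2)\ge\Xi$. Also, for $\chi\le\chi_0$,
$$G(\chi,I')\le DSW(\chi)\le2L^4\chi G\le G/4.\qquad\square$$

## E PROOF OF THEOREM 3

Start from a maximizer $u$ of (1). The true kernel is $P_{0,0}$ at every step, and
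$$\mathcal P=\{P_{\chi e_j,\chi1_I}:\chi\in\{0,1\},\ j\in[J],\ \emptyset\ne I\subseteq[N]\}.$$
This class has the stated size, eluder and linearity properties. The argument below also applies if $\chi$ ranges over $[0,1]$, which gives the convex hull when $J=N=1$.

**The fit is wrong.** Fix $2\le h<H$ and $k$ with $k-1\ge K/3$. Except with probability $1/256$, the state $x_h$ is visited at most $128K/u_1$ times. This event and that of Lemma 5 hold together with probability at least $1/128$. We work on their intersection.

Some action $j\ge1$ has been played at $x_h$ at most $128K/(Ju_1)$ times. The true corridor is deterministic, so $P_{0,0}$ has zero loss there. By (4), the corridor loss of $P_{e_j,1_I}$ is at most $\Xi_h/2\le G/2$. Therefore
$$\mathcal L_h^k(P_{e_j,1_I})\le\mathcal L_h^k(P_{0,0})-G/2.$$
Every kernel with $\chi\le\chi_0$ has loss at least $\mathcal L_h^k(P_{0,0})-G/4$. So every fit has $t_{j'}>\chi_0$ for some $j'$.

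**The action is wrong.** All kernels agree at $(x_h,0)$. By admissibility, optimism and Lemma 4,
$$Q_h^k(x_h,j')-Q_h^k(x_h,0)>\chi_0\epsilon_h/4-\Delta_h=0.$$
Hence $\pi_h^k(x_h)\ne0$.

**The mistakes are costly.** Let $R^\pi$ be the total reward of $\pi$ along the corridor. Then
$$V_1^\pi=r_1+Y_1^{-1}\Big(A+\frac{Y_1(R^\pi)}{2u_1}\Big),\tag{6}$$
where $A\le2$ is the contribution of the other branches and does not depend on $\pi$.

We have $|R^\pi-\sum_i\rho_i|\le1/b$, so $Y_1(R^\pi)\ge u_1/e$. In this range, the derivative of (6) in $R^\pi$ is at least $1/(4e+1)\ge1/12$. The regret in episode $k$ is therefore at least
$$\tfrac1{12}\sum_h\Delta_h\mathbf 1\{\pi_h^k(x_h)\ne0\}.$$
Taking expectations and summing over $k$ gives
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim K\sum_h\Delta_h\gtrsim_L\underline\Lambda\sqrt{JNK}.\qquad\square$$

## F PROOF OF COROLLARY 1

(a) Here $\Lambda_h=e^{b(H-1)/2}\mu_hB_h^{|\alpha-1|/2}$ and $\mu_h\le\bar H$. The upper estimates for $\overline\Lambda$ follow by summing, using a geometric series when $\alpha\ne1$. Also $\underline\Lambda\le\overline\Lambda$, term by term.

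If $\alpha\ge1$, take $u_h=B_h$. The $h$-th term of (1) is then $\Lambda_h$. If $\alpha<1$, take $u_h=1$. The term is then $e^{-b(h-1)/2}\Lambda_h$.

For $\alpha=1$, summing all terms gives the lower estimate. For $\alpha\ne1$, keep the terms with $2\le h\le1+\lceil\bar H/3\rceil$. These have $bh\le3$ and $\mu_h\gtrsim\bar H$, which gives the lower estimate.

The statement about regret follows from Theorem 3 and from Theorem 2 with $\delta=1/K$.

(b) Let $u_2$ minimize $\omega$ on $[1,B_2]$, and take $u_1=e^bu_2$. The term $h=2$ of (1) is then $\Lambda_2$. We also have $\overline\Lambda\le H\Lambda_1$, $\mu_1\le2\mu_2$ and $\kappa_1\lesssim_L\kappa_2$. This proves the first claim.

Taking $u_h=B_h$ gives $\underline\Lambda\ge e^{b(H-1)/2}\sum_{h=2}^{H-1}\mu_h$, which proves the second. $\square$

## G PROOF OF THEOREM 4

Choose $u$ so that the term $h=2$ of (1) equals $\Lambda_2$. We modify the construction in two ways.

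- For $h>2$, set $p_h=\Delta_h=0$ and delete the noise states.
- Use two initial states. The first has only the branches to noise states and is used in the first $\lfloor K/2\rfloor$ episodes. The second has only the branch to $x_2$ and is used afterwards. All remaining probability goes to $\bot$.

The class consists of the *candidates* $P_{e_j,0}$ and the *decoys* $P_{0,1_I}$ with $I\ne\emptyset$. The true kernel is $P_{e_j,0}$, with $j$ uniform on $[J]$. Admissibility forces $V_3^k=V_3^*$ on $\mathcal S_3$.

The first phase does not depend on $j$. Condition on an outcome of it that lies in the event of Lemma 5. The best decoy then leads every candidate by at least $\Xi_2$.

In the second phase, all decoys receive equal increments of loss. A candidate gains on them only when its own action is played and jumps. With $Y_g=Y_2(H-2)$, the gain from one jump is
$$\int_Y^{z(1)}(Y_g-x)w(x)dx\le\frac{(z(1)-Y)^2\max w}{p_2}\le\frac{Ju_1\Xi_2}{256Kp_2},$$
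where the last step uses (4).

Generate the jumps from independent Bernoulli($p_2$) variables $U_k$. Consider a *reference run* that shares all other randomness but suppresses every jump. This run is independent of $j$ and of $(U_k)$, and its step-2 fit remains the best decoy.

Let $F$ count the episodes in which the reference run visits $x_2$, plays $j$, and has $U_k=1$. Then $\mathbb EF\le Kp_2/(2Ju_1)$. By Markov's inequality, the gain from $F$ jumps is below $\Xi_2$ with probability at least $3/4$. On this event, induction on $k$ shows that both runs have the same step-2 inputs in Definition 2. They therefore choose the same $\pi_2^k(x_2)$.

In the reference run, at most one action equals $\pi_2^k(x_2)$ in more than half of the second phase. That action is $j$ with probability at most $1/2$. So, with conditional probability at least $1/4$, the actual run has $\pi_2^k(x_2)\ne j$ in at least $K/4$ episodes.

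By Lemma 4, each such choice loses at least $\epsilon_2/4-\Delta_2\ge\epsilon_2/8$ in value at $x_2$. Formula (6) and its derivative bound apply with $V_2^\pi(x_2)$ in place of $R^\pi$. The expected regret, averaged over $j$, is thus $\gtrsim K\epsilon_2\gtrsim_L\Lambda_2\sqrt{JNK}$. $\square$

## H PROOF OF THEOREM 5

**The MDP.** Let $p=1/(64\sqrt K)$ and $\Delta=\frac1{2b}\log(1+pD_1)$. The assumption on $K$ gives $pD_1/(4b)\le\Delta\le1$.

Every transition leads to $\mathsf{good}$ or $\mathsf{bad}$. We take
$$\theta_h=(1,t),\qquad\psi(s,a,\mathsf{good})=\varphi(s,a),\qquad\psi(s,a,\mathsf{bad})=e_1-\varphi(s,a),$$
where
$$\varphi(\mathsf{good},\cdot)=e_1,\quad\varphi(\mathsf{bad},\cdot)=0,\quad\varphi(o_\pm,\cdot)=(\tfrac12,\pm\tfrac14),\quad\varphi(x,1)=e_2.$$
The initial states cycle through $o_+,o_-,x$, and the actions are 0 and 1.

- If $\beta>0$, set $t=0$, $\varphi(x,0)=0$ and $r(x,0)=\Delta$.
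- If $\beta<0$, set $t=1-p$, $\varphi(x,0)=e_1$ and $r(x,1)=\Delta$.

The state $\mathsf{good}$ has reward 1, and all unspecified rewards are zero. Assumption 1 holds, since all relevant vectors have entries in $[-1,1]$.

For either sign of $\beta$, action 1 is worse than action 0 at $x$ by $\Delta$. Raising its success probability from $t$ to $t+p$ would increase its value by $2\Delta$.

**Reduction to binary regression.** Suppose $h<H$ and the estimated step-$(h+1)$ values of both absorbing states are exact in all episodes. Put $\tilde D=e^{\beta(H-h)}-1$, $\lambda'=\lambda/\tilde D^2$ and $\Sigma'=\lambda'I+\sum\varphi\varphi^\top$. Then $\hat\theta$ is the ridge regression of $\mathbf 1\{s'=\mathsf{good}\}$ on $\varphi$ with penalty $\lambda'$, and
$$q=1+\tilde D\min\{1,U\},\qquad U\ge\varphi^\top\hat\theta+\sqrt{2\lambda'}\,\|\varphi\|_{\Sigma'^{-1}}.$$

For $h\ge2$, only absorbing states are visited. At $\mathsf{bad}$ we have $U=0$. After $n$ visits to $\mathsf{good}$, we have there
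$$U\ge\frac n{n+\lambda'}+\sqrt{\frac{2\lambda'}{n+\lambda'}}\ge1.$$
Since $Q_H^k=r_H$, backward induction shows that both values are exact at all steps $h\ge2$.

**Step 1.** Consider the $n$-th visit to $x$, where $n\ge K/6$. The matrix $\Sigma'$ is diagonal, with $\lambda'\le\Sigma'_{22}\le\lambda'+2n$.

Let $\xi$ be the centered difference between the numbers of successes at $o_+$ and $o_-$. Let $\xi'$ be the sum of the centered outcomes at $(x,1)$. Then
$$\Sigma'_{22}\big(U(x,1)-t\big)\ge\xi/4+\xi'+(\sqrt2-1)\lambda'.$$

The variable $\xi$ is a sum of $n$ bounded i.i.d. terms, each of variance at least $3/8$. For large $C$, the Berry–Esseen theorem gives $\mathbb P(\xi\ge\sqrt n/4)\ge1/4$. The martingale $\xi'$ has second moment at most $np$, so $\mathbb P(|\xi'|>\sqrt n/32)\le1024p\le1/8$.

With probability at least $1/8$, simultaneously for all permitted $\lambda$ and $\gamma$, we therefore have
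$$U(x,1)-t\ge\frac{\sqrt n/32+0.4\lambda'}{2n+\lambda'}\ge p.$$
On this event $Q_1^k(x,1)\ge Q_1^*(x,0)+\Delta$. On the other hand, $Q_1^k(x,0)\le Q_1^*(x,0)$, because $\varphi(x,0)=0$ when $\beta>0$ and by truncation when $\beta<0$.

The learner thus plays action 1 and incurs regret $\Delta$. Summing over $n$ gives $\mathbb E\,\mathrm{Regret}(K)\gtrsim K\Delta\gtrsim D_1\sqrt K/b$. $\square$
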